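# On the Conservativeness of Semidefinite Approximations of Randomly Perturbed Linear Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a chance constrained linear matrix inequality (LMI) always has a safe approximation that is both small and tight. For approximations built from linear, conic quadratic and linear matrix inequalities, the answer is no. Let $k$ be the number of perturbations, $m\ge2$ the order of the LMI, $\epsilon\le1/4$ the risk, and $n=\lfloor\min\{k,m/2,\ln(1/\epsilon)\}\rfloor$. For an explicit LMI with $n^3$ decision variables, every such approximation of size $r$ loses a factor of at least $c\,(n/\ell(r))^{1/4}$ in the level of perturbations, where $c>0$ is an absolute constant and $\ell(r)=\ln(16r)[\ln\ln(16r)]^2$. The bound uses no complexity assumption and also covers randomized approximations. Analogous bounds hold for ellipsoidal and box uncertainty. The main tool is a theorem on approximating positive semidefinite matrix-valued functions, after a fixed amount of noise, by positive semidefinite polynomials of low degree.

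## 1 The problem

Let $A_0(x),\dots,A_k(x)$ be symmetric $m\times m$ matrices, affine in the decision vector $x$. We study the chance constraint

$$\mathrm{Prob}\Big\{A_0(x)+\sigma\sum_{i=1}^k\xi_iA_i(x)\not\succeq0\Big\}\le\epsilon \tag{1}$$

in the setting of Nemirovski [11], where

$$\xi_1,\dots,\xi_k\text{ are independent},\qquad \mathbf E\,\xi_i=0,\qquad \mathbf E\exp\{\xi_i^2/4\}\le\sqrt2. \tag{2}$$

Two feasible sets will be used:

- $\mathcal X[\sigma,\epsilon]$ consists of the $x$ satisfying (1) for standard Gaussian $\xi$;
- $\mathcal X_*[\sigma,\epsilon]\subset\mathcal X[\sigma,\epsilon]$ consists of the $x$ satisfying (1) for every distribution obeying (2).

In [11], a convex set $\mathcal Y$ is called a tight, within factor $\kappa$, approximation of the chance constraint if

$$\mathcal X_*[\kappa\sigma,\epsilon/\kappa]\subset\mathcal Y\subset\mathcal X_*[\sigma,\epsilon]. \tag{3}$$

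It is tractable if it is given by an explicit system built in time polynomial in the size of the data and in $\ln(1/\epsilon)$. For a scalar inequality, [11] achieves $\kappa=O(1)$. For LMIs it gives a nonconvex condition with $\kappa=O(\sqrt m)$, convex conditions with no bound on $\kappa$, and a scenario scheme. Ben-Tal and Nemirovski [4] and So [15] later obtained an explicit LMI with factor $O(\sqrt{\ln(m/\epsilon)})$ for Gaussian or bounded perturbations. The question is whether a better system could remove the power of $\ln(1/\epsilon)$.

We say that $\mathcal Y$ has *size* at most $r$ if

$$\mathcal Y=\{x:\exists u:\ F(x,u)\succeq0\} \tag{4}$$

for an affine map $F$ into the space $\mathbf S^r$ of symmetric $r\times r$ matrices. Any system of linear, conic quadratic and linear matrix inequalities has this form, with $r$ the sum of their dimensions. We do not restrict the number of variables $u$, the coefficients of $F$, or the time needed to find them.

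Our bound holds under a requirement much weaker than (3).

**Definition 1** *Let $\kappa\ge1$. A random set $\mathcal Y$ is $\kappa$-tight with confidence $\beta$ if, for every fixed $x\in\mathcal X_*[\kappa\sigma,\epsilon/\kappa]$,*

$$\mathrm{Prob}\{x\in\mathcal Y\ \text{ and }\ \mathcal Y\subset\mathcal X[\sigma,\epsilon]\}\ge\beta .$$

Three kinds of approximation fit this definition:

- A deterministic set satisfying (3) has confidence 1.
- The scenario sets of [11, Proposition 1] need not contain the whole strengthened feasible set, but they contain each fixed point of it with high probability. They have confidence $1-2\delta$, where $\delta$ is the unreliability level used there.
- If a union of $M$ sets satisfies (3), a member chosen at random has confidence $1/M$. This covers systems with binary variables or with finitely many choices of tuning parameters.

## 2 The results

Throughout, $c>0$ denotes absolute constants, $|\cdot|$ is the Euclidean norm of a vector, and

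$$\ell(r)=\ln(16r)\,[\ln\ln(16r)]^2 .$$

### 2.1 Chance constrained LMIs

Let $1\le n\le\min\{k,m/2\}$. The decision vector is an array $x=(x_{ijl})\in\mathbf R^{n\times n\times n}$ with slices $X_i=(x_{ijl})_{j,l}$. Put

$$A_0(x)=I_m,\qquad A_i(x)=\begin{bmatrix}0&X_i&0\\X_i^T&0&0\\0&0&0\end{bmatrix}\ \ (i\le n),\qquad A_i(x)=0\ \ (i>n). \tag{5}$$

The perturbed LMI then says that the spectral norm of $\sigma\sum_{i\le n}\xi_iX_i$ is at most 1.

**Theorem 1** *Let $k\ge1$, $m\ge2$, $\sigma>0$, $0<\epsilon\le1/4$, and $n=\lfloor\min\{k,m/2,\ln(1/\epsilon)\}\rfloor$. Suppose that a random set, all of whose realizations have size at most $r$, is $\kappa$-tight with confidence $e^{-n}$ for the LMI (5). Then*

$$\kappa\ge c\,\big(n/\ell(r)\big)^{1/4}.$$

*In particular, this holds for every set of size at most $r$ that satisfies (3).*

To see the consequences, take $k=n$, $m=2n$ and $\epsilon=e^{-n}$, with $n$ large.

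**A.** An approximation of size polynomial in the data and in $\ln(1/\epsilon)$ has

$$\kappa\ge\big(\ln(1/\epsilon)\big)^{1/4-o(1)}.$$

Thus constant and polylogarithmic tightness are both impossible.

**B.** For fixed $\eta\in(0,1/4]$, tightness $n^{1/4-\eta}$ requires size $\exp\{c\,n^{4\eta}/\ln^2n\}$. Constant tightness requires size $\exp\{\Omega(n/\ln^2n)\}$. The latter bound is nearly sharp: imposing the LMI on a $\frac12$-net of the sphere, scaled to a suitable radius $O(\sqrt n)$, gives constant tightness at size $e^{O(n)}$.

**C.** The same bounds apply to a union of up to $e^n$ sets of size $r$. For example, allowing $n$ binary variables does not help.

### 2.2 Robust LMIs

For $q\in\{2,\infty\}$, let $\mathcal R_q[\varrho]$ be the set of $x$ such that $A_0(x)+\sum_i\zeta_iA_i(x)\succeq0$ whenever $\|\zeta\|_q\le\varrho$. The case $q=2$ is ellipsoidal uncertainty, where the standard approximation is tight within $\sqrt{\min\{k,m\}}$ [2]. The case $q=\infty$ is the matrix cube problem, where the factor is $O(\sqrt m)$ [3]. The set $\mathcal R_\infty[\sigma]$ is also the feasible set of (1) for independent random signs when $\epsilon<2^{-k}$.

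**Theorem 2** *Let $k\ge1$, $m\ge2$, $n=\lfloor\min\{k,m/2\}\rfloor$, $q\in\{2,\infty\}$, $\varrho>0$ and $\kappa\ge1$. If a set $\mathcal Y$ of size at most $r$ satisfies $\mathcal R_q[\kappa\varrho]\subset\mathcal Y\subset\mathcal R_q[\varrho]$ for the LMI (5), then $\kappa\ge c\,(n/\ell(r))^{1/4}$.*

Write $x(a,b,d)=\sum x_{ijl}a_ib_jd_l$, and let $\|x\|_\vee$ be its maximum over unit vectors $a,b,d$. This is the injective tensor norm, and $\mathcal R_2[1]$ is its unit ball. So Theorem 2 also bounds the accuracy of every semidefinite approximation of that ball.

### 2.3 Earlier lower bounds, and what is not proved

The exponent $1/4$ for tensors was known for the sum-of-squares hierarchy [8, 13]. For polynomial-time algorithms it was known conditionally on average-case hardness conjectures [17].

The closest work on arbitrary semidefinite systems is that of Lee, Raghavendra and Steurer [10], who transfer sum-of-squares bounds to such systems. From them we take the idea of replacing the square root of a positive semidefinite function by a low-degree polynomial. Their argument restricts to a polynomially small fraction of the variables, which here would cost more than the gap we want to prove. Ours costs only a constant factor. For the related set of separable states, Harrow, Natarajan and Wu [7] obtain superpolynomial size bounds at inverse-polynomial accuracy, and Fawzi [6] rules out exact representations. Average-case bounds for linear programs appear in [5]. We know of no earlier unconditional polynomial lower bound on the tightness of general semidefinite approximations of (1).

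Our results have three limits:

- They concern systems of the form (4), and say nothing about arbitrary algorithms or other families of cones.
- They use an LMI whose perturbation matrices depend on $x$.
- They do not close the gap between $1/4$ and the exponent $1/2$ of the approximations cited above. The random tensors used below cannot give an exponent above $1/4$, since their norms can be certified within $n^{1/4}$ up to logarithms [14].

## 3 The techniques

The argument runs as follows. After scaling, a tight approximation contains many arrays of signs. Choose a feasible point $(x,u)$ above each of them. This defines a positive semidefinite function on the discrete cube. After smoothing, that function is very close to a positive semidefinite polynomial of low degree (Section 3.1). Such a polynomial can be evaluated at a planted rank-one array, and this produces a new feasible point (Section 3.2). The new point has large injective norm (Section 3.3).

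### 3.1 Positive semidefinite functions under noise

Let $\Omega=\{-1,1\}^N$ carry the uniform measure. Expand $f:\Omega\to\mathbf S^r$ as

$$f(y)=\sum_{W\subset\{1,\dots,N\}}\hat f(W)\,y^W,\qquad y^W=\prod_{e\in W}y_e .$$

The degree of $f$ is the largest $|W|$ with $\hat f(W)\ne0$. Put $\|f\|_2^2=\mathbf E\|f(y)\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. For a family $\mathcal U$ of sets, let $f_{\mathcal U}$ be the part of the expansion with $W\in\mathcal U$.

Let $M_S$ denote averaging over the coordinates in $S$, and let $T_\tau f=\sum_W\tau^{|W|}\hat f(W)y^W$. If a random set $S$ omits each coordinate independently with probability $\tau$, then $\mathbf E\,M_S=T_\tau$. Hence $T_\tau$ preserves positive semidefiniteness, and it increases neither the degree nor $\|\cdot\|_2$.

We use Bonami's inequality [12, Chapter 9]:

$$(\mathbf Ef^4)^{1/2}\le\sum_W3^{|W|}\hat f(W)^2\quad\text{for scalar }f. \tag{6}$$

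It extends to Hilbert space valued $f$ by the triangle inequality in $L_2$, applied to the sum of the squared coordinates.

**Proposition 1** *Let $P:\Omega\to\mathbf S^r_+$, let $h\ge1$ be an integer, and put $L=2^h$. There is $\widetilde P:\Omega\to\mathbf S^r_+$ of degree at most $16h^2L$ such that*

$$\|T_{1/625}P-\widetilde P\|_2\le20\sqrt r\,(0.8)^L\,\|P\|_2 .$$

The bound does not depend on $N$. In the proof we split the smoothed function into a piece that is nearly of low degree and positive semidefinite remainders of smaller norm. We then take new square roots of the remainders and repeat.

**Proof.** Put $\tau=25^{-1/L}$, $T=T_\tau$, and $b_a=8a^22^a$ for $0\le a\le h$.

*Step 1: splitting.* Take random sets $S_0\subset\dots\subset S_h$ as follows. The set $S_0$ omits each coordinate independently with probability $\tau$. For $a\ge1$ let $S_a=S_{a-1}\cup S_a'$, where $S_a'$ is an independent set omitting each coordinate independently with probability $\tau^{2^{a-1}}$. Thus $S_a$ omits a given coordinate with probability $\tau^{2^a}$. Let $\mathbf E_{\mathcal S}$ denote expectation over these sets. Define

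$$\mathcal U_a=\{W:\ |W\cap S_{a'}|\le b_{a'}\text{ for all }a'\le a\},\qquad \mathcal W_a=\mathcal U_{a-1}\setminus\mathcal U_a,$$

where $\mathcal U_{-1}$ is the family of all sets. With $R=P^{1/2}$ taken pointwise, put

$$G_a(P)=\mathbf E_{\mathcal S}M_{S_a}(R_{\mathcal U_a}^2),\qquad H_a(P)=\mathbf E_{\mathcal S}M_{S_a}(R_{\mathcal W_a}^2).$$

Both functions are positive semidefinite. Membership in $\mathcal U_a$ and in $\mathcal W_a$ depends only on $W\cap S_a$. Hence $M_{S_a}$ annihilates the cross terms, and

$$M_{S_a}(R^2_{\mathcal U_{a-1}})=M_{S_a}(R^2_{\mathcal U_a})+M_{S_a}(R^2_{\mathcal W_a}).$$

For $a\ge1$ we have $M_{S_a}=M_{S_a'}M_{S_{a-1}}$, with $S_a'$ independent of $S_{a-1}$ and $\mathcal U_{a-1}$. Taking expectations gives

$$TP=G_0(P)+H_0(P),\qquad T^{2^{a-1}}G_{a-1}(P)=G_a(P)+H_a(P).$$

Consequently,

$$T^LP=G_h(P)+\sum_{a=0}^hT^{L-2^a}H_a(P). \tag{7}$$

*Step 2: the first remainder contracts.* We claim that

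$$\|H_0(P)\|_2\le2^{-1/2}\|P\|_2. \tag{8}$$

Since $b_0=0$, we have $R_{\mathcal W_0}=R-M_{S_0}R$. Fix $S_0$ and the coordinates outside it. Let $U,V$ be the values of $R$ at two independent choices of the remaining coordinates. Then $M_{S_0}(R_{\mathcal W_0}^2)=\frac12\mathbf E(U-V)^2$.

Because $-V\preceq U-V\preceq U$, monotonicity of eigenvalues gives $\mathrm{Tr}(U-V)^4\le\mathrm{Tr}\,U^4+\mathrm{Tr}\,V^4$. So

$$\big\|\tfrac12\mathbf E(U-V)^2\big\|_F^2\le\tfrac14\mathbf E\,\mathrm{Tr}(U-V)^4\le\tfrac12\mathbf E\,\mathrm{Tr}\,U^4 .$$

Averaging over the outside coordinates and then over $S_0$ proves (8).

*Step 3: the later remainders are small.* We claim that

$$\|H_a(P)\|_2\le\sqrt8\,e^{-2\cdot2^a}\|P\|_2,\qquad 1\le a\le h. \tag{9}$$

Fix $W$ and condition on $W\cap S_a$, of cardinality $t>b_a$. Each of its elements lies in $S_{a-1}$ independently, with probability $1/(1+\tau^{2^{a-1}})\ge1/2$. For $W\in\mathcal W_a$ it is necessary that

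$$|W\cap S_{a-1}|\le b_{a-1}=\tfrac12(1-\tfrac1a)^2b_a\le\big(\tfrac12-\tfrac1{2a}\big)t .$$

By Hoeffding's inequality,

$$\mathrm{Prob}\{W\in\mathcal W_a\}\le\exp\{-b_a/(2a^2)\}=e^{-4\cdot2^a}=:\pi_a .$$

For $Z:\Omega\to\mathbf S^r$ write $\mathcal H[Z]=\mathbf E_{\mathcal S}M_{S_a}(Z^2_{\mathcal W_a})$. By orthogonality and Parseval's identity,

$$\mathcal H[Z]\preceq\mathbf E_{\mathcal S}M_{S_a}(Z^2),\qquad \mathbf E\,\mathrm{Tr}\,\mathcal H[Z]\le\pi_a\,\mathbf E\,\mathrm{Tr}\,Z^2 .$$

We combine these two bounds by Marcinkiewicz's interpolation argument. For $v>0$ write $R=R'+R''$, where $R''$ is the spectral part of $R$ on which $P>v$. Then

$$H_a(P)\preceq2\mathcal H[R']+2\mathcal H[R'']\preceq2vI+2\mathcal H[R''] .$$

Therefore, with $(\cdot)_+$ denoting the positive part of a matrix,

$$\mathbf E\,\mathrm{Tr}\,(H_a(P)-2vI)_+\le2\pi_a\,\mathbf E\,\mathrm{Tr}\big(P\,\mathbf 1_{\{P>v\}}\big).$$

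Integration over $v\in(0,\infty)$ gives $\frac14\|H_a(P)\|_2^2\le2\pi_a\|P\|_2^2$, which is (9).

*Step 4: the main piece is nearly of low degree.* Put $j=b_h$. We claim that there is a positive semidefinite $\widetilde G(P)$ of degree at most $2j$ with

$$\|G_h(P)-\widetilde G(P)\|_2\le3\cdot2^{-j/2}B,\qquad B:=\sqrt r\,\|P\|_2. \tag{10}$$

Fix the random sets, and abbreviate $S=S_h$ and $C=R_{\mathcal U_h}$. Write $C=C'+C''$, where $C''$ collects the terms with $|W\setminus S|>j$. The function $M_S(C'^2)$ is positive semidefinite and has degree at most $2j$. We take $\widetilde G(P)=\mathbf E_{\mathcal S}M_S(C'^2)$.

Put $[Z]=(M_S\|Z\|_F^2)^{1/2}$. Since $C^2-C'^2=CC''+C''C-C''^2$, we have pointwise

$$\|M_S(C^2-C'^2)\|_F\le[C'']\,(2[C]+[C'']). \tag{11}$$

By orthogonality, $[C]^2\le M_S\mathrm{Tr}P$. Hence $\|[C]\|_{L_4}^2\le\|\mathrm{Tr}P\|_{L_2}\le B$.

Next, apply (6) to $C''$, viewed as a Hilbert space valued function of the coordinates outside $S$. This bounds $\|[C'']\|_{L_4}^2$ by the sum of $3^{|W\setminus S|}\|\hat R(W)\|_F^2$ over the terms of $C''$.

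In such a term, $t=|W\setminus S|>j$ and $|W\cap S|\le j$, so $|W|<2t$. For a fixed $W$ with $|W|<2t$,

$$\mathrm{Prob}\{|W\setminus S|=t\}\le\binom{|W|}t25^{-t}\le(4/25)^t .$$

Since $\sum_W\|\hat R(W)\|_F^2=\mathbf E\,\mathrm{Tr}P\le B$, it follows that

$$\mathbf E_{\mathcal S}\|[C'']\|_{L_4}^2\le B\sum_{t>j}(12/25)^t\le2^{-j}B .$$

Now (11) and the Cauchy–Schwarz inequality give (10).

*Step 5: iteration.* Put $P_0=P$, and for $1\le i<2L$ define

$$P_i=\sum_{a:\ 0\le a\le h,\ \ 0\le i-2^a<L}H_a(P_{i-2^a}).$$

All $P_i$ are positive semidefinite. A direct calculation gives

$$\frac{2^{-1/2}}{0.8}+\sum_{a\ge1}\sqrt8\,\Big(\frac{e^{-2}}{0.8}\Big)^{2^a}<0.97 .$$

So (8), (9) and induction yield $\|P_i\|_2\le(0.8)^i\|P\|_2$.

Write (7) for $P_i$, apply $T^{L-i}$ to it, and sum over $0\le i<L$. After cancellation,

$$T^{2L}P=\sum_{i<L}T^{L-i}G_h(P_i)+\sum_{L\le i<2L}T^{2L-i}P_i .$$

Here $T^{2L}=T_{1/625}$. Put $\widetilde P=\sum_{i<L}T^{L-i}\widetilde G(P_i)$. This function is positive semidefinite, of degree at most $2j=16h^2L$. By (10),

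$$\|T_{1/625}P-\widetilde P\|_2\le\big(15\sqrt r\,2^{-j/2}+5(0.8)^L\big)\|P\|_2 .$$

Since $j\ge8L$, the proposition follows. ∎

### 3.2 Sets of small size and planted points

Let $h$ be the least integer with $2^h\ge22+7\ln r$, and put $D(r)=16h^22^h$. Then $D(r)\le O(1)\ell(r)$.

A function on $\Omega$ extends to $[-1,1]^N$ through its multilinear expansion. The extended values are convex combinations of the original ones.

We use Talagrand's inequality [16, Theorem 4.1.1]: if $\mathcal G\subset\Omega$ has measure $\mu>0$, then

$$\mathbf E\exp\{\mathrm{dist}^2(y,\mathrm{conv}\,\mathcal G)/16\}\le1/\mu. \tag{12}$$

**Proposition 2** *Let $\mathcal Y\subset\mathbf R^N$ have size at most $r$ and contain a fraction at least $\mu>0$ of $\Omega$. Let $z$ be a random vector in $[-1,1]^N$ such that*

$$\mathbf E f(z)^2\le2\|f\|_2^2\quad\text{for all scalar multilinear }f\text{ of degree at most }D(r). \tag{13}$$

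*Then, with probability at least $1/2$,*

$$\mathrm{dist}(z/1250,\mathcal Y)\le7\sqrt{\ln(2/\mu)} .$$

Evaluating a low-degree truncation at a planted point, as we do below, is the pseudo-calibration idea of [1].

**Proof.** *Normalization.* Represent $\mathcal Y$ by (4). For every $g\in\mathcal G=\mathcal Y\cap\Omega$ choose $w_g=(g,u_g)$ with $F(w_g)\succeq0$. Let $\bar w=(\bar g,\bar u)$ be the average of these points. Jensen's inequality gives

$$\mu e^{|\bar g|^2}\le\mathbf Ee^{\langle\bar g,y\rangle}\le e^{|\bar g|^2/2},$$

so $|\bar g|\le\sqrt{2\ln(1/\mu)}$.

All points used below lie in the affine hull of the $w_g$. On this hull, $F(w)$ vanishes on the kernel of $F(\bar w)$. Deleting that kernel and applying a congruence, we may assume that $F(\bar w)=I$, of order at most $r$. (If the order is zero, the whole hull is feasible and the matrix estimates below are vacuous.) By Markov's inequality, the set

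$$\mathcal G'=\{g\in\mathcal G:\ \mathrm{Tr}F(w_g)\le2r\}$$

has measure at least $\mu/2$.

*A function on the whole cube.* For $y\in\Omega$ let $y+e(y)$ be the nearest point of $\mathrm{conv}\,\mathcal G'$. Write it as a convex combination of points $g\in\mathcal G'$, and let $w(y)$ be the same combination of the $w_g$. By (12),

$$\mathbf E|e(y)|^2\le16\ln(2/\mu).$$

The function $P(y)=F(w(y))$ is positive semidefinite, and $\|P\|_2\le2r$. Proposition 1 provides a positive semidefinite $\widetilde P$ of degree at most $D=D(r)$ with

$$\|T_{1/625}P-\widetilde P\|_2\le40r^{3/2}(0.8)^{22+7\ln r}\le1/3 .$$

*Evaluation at $z$.* For a function $f$ on $\Omega$ with values in any vector space, put

$$\Lambda_zf=\sum_{|W|\le D}625^{-|W|}\hat f(W)z^W .$$

This is a linear combination of the values of $f$ with coefficients summing to 1. Hence $\Lambda_zw$ lies in our affine hull, and

$$F(\Lambda_zw)=\Lambda_zP=\widetilde P(z)+E(z),$$

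where $E$ is the part of $T_{1/625}P-\widetilde P$ of degree at most $D$.

We have $\widetilde P(z)\succeq0$, because $z\in[-1,1]^N$. Applying (13) entrywise gives

$$\mathbf E\|E(z)\|_F^2\le2/9,\qquad \mathbf E|\Lambda_ze|^2\le32\ln(2/\mu).$$

So, with probability at least $1/2$, both $E(z)\succeq-I$ and $|\Lambda_ze|^2\le128\ln(2/\mu)$ hold.

On this event $F\big(\tfrac12(\Lambda_zw+\bar w)\big)\succeq0$. The $x$-component of this feasible point is

$$\frac z{1250}+\frac12\big(\Lambda_ze+\bar g\big).$$

The second term has norm at most $7\sqrt{\ln(2/\mu)}$. ∎

### 3.3 Arrays of signs

From now on $N=n^3$, and $\Omega$ is the set of $n\times n\times n$ arrays of signs.

**Proposition 3** *Let $\mathcal Y\subset\mathbf R^{n\times n\times n}$ have size at most $r$ and contain a fraction at least $e^{-2n}$ of $\Omega$. Suppose that $K\ge1$ and*

$$x(a,b,d)\le Kn^2\quad\text{for all }x\in\mathcal Y\text{ and all }a,b,d\in\{-1,1\}^n .$$

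*Then $K\ge c\,(n/\ell(r))^{1/4}$.*

**Proof.** Let $D=D(r)$ and $\theta=(2e)^{-1/2}D^{-1/4}n^{-3/4}$. Take $z=\theta\,a\otimes b\otimes d$, with $a,b,d$ independent uniform sign vectors. We verify (13) by the standard low-degree count for tensor PCA [8, 9].

For a set $W$ of index triples, let $\partial W$ record, for each of the three positions, which indices occur an odd number of times. Then $\mathbf E\,z^Wz^{W'}$ equals $\theta^{|W|+|W'|}$ if $\partial W=\partial W'$, and zero otherwise. By the Cauchy–Schwarz inequality within each class $\{W:\partial W=s\}$,

$$\mathbf Ef(z)^2\le\|f\|_2^2\ \max_s\sum_{|W|\le D,\ \partial W=s}\theta^{2|W|}. \tag{14}$$

Consider sequences in $\{1,\dots,n\}^t$ whose set of indices of odd multiplicity is a prescribed set $J$. By Khintchine's inequality, their number is

$$\mathbf E\Big[\Big(\sum_ia_i\Big)^t\prod_{i\in J}a_i\Big]\le\mathbf E\Big|\sum_ia_i\Big|^t\le(tn)^{t/2}.$$

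Hence, for $1\le t\le D$, a class contains at most

$$(tn)^{3t/2}/t!\le(e\sqrt D\,n^{3/2})^t$$

sets of cardinality $t$. The sum in (14) is therefore at most $\sum_{t\ge0}2^{-t}=2$, and (13) holds.

Apply Proposition 2 with $\mu=e^{-2n}$. There are sign vectors $a,b,d$ and a point $x\in\mathcal Y$ within distance $12\sqrt n$ of $\theta\,a\otimes b\otimes d/1250$. Since $|a\otimes b\otimes d|=n^{3/2}$,

$$Kn^2\ge x(a,b,d)\ge\theta n^3/1250-12n^2 .$$

Thus $13K\ge\theta n/1250$. Finally, $\theta n=(2e)^{-1/2}(n/D)^{1/4}$ and $D\le O(1)\ell(r)$. ∎

We also need the standard estimate

$$\mathrm{Prob}_{g\in\Omega}\{\|g\|_\vee\le9\sqrt n\}\ge0.9. \tag{15}$$

To prove it, take a $\frac16$-net of the unit sphere with at most $13^n$ points. Then $\|g\|_\vee$ is at most twice the maximum of $g(a,b,d)$ over triples from the net. By Hoeffding's inequality, that maximum exceeds $4.5\sqrt n$ with probability at most $13^{3n}e^{-10n}<0.1$.

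### 3.4 Derivation of the theorems

**Proof of Theorem 1.** Put $p=\ln(1/\epsilon)\ge n$. We may assume that $\kappa\le n$, since otherwise the conclusion is immediate. We compare both feasible sets with balls of the norm $\|\cdot\|_\vee$.

First,

$$\|x\|_\vee\le\frac1{\kappa\sigma\sqrt{10p}}\quad\Longrightarrow\quad x\in\mathcal X_*[\kappa\sigma,\epsilon/\kappa]. \tag{16}$$

Indeed, let $\xi'=(\xi_1,\dots,\xi_n)$. Under (2), $\mathbf E\exp\{|\xi'|^2/4\}\le2^{n/2}$, so

$$\mathrm{Prob}\{|\xi'|^2>10p\}\le2^{n/2}e^{-5p/2}\le e^{-2p}\le\epsilon/\kappa .$$

Since the spectral norm of $\sum_{i\le n}\xi_iX_i$ is at most $|\xi'|\,\|x\|_\vee$, (16) follows.

Second,

$$x\in\mathcal X[\sigma,\epsilon]\quad\Longrightarrow\quad\|x\|_\vee\le\frac1\sigma\sqrt{\frac2p}. \tag{17}$$

Let $x\neq0$ and let $\xi$ be Gaussian. For suitable unit vectors $b,d$, the variable $b^T(\sum_i\xi_iX_i)d$ is normal with standard deviation $\|x\|_\vee$. A standard normal variable exceeds $t\ge0$ in absolute value with probability at least $e^{-t^2}/\sqrt2$. Taking $t=1/(\sigma\|x\|_\vee)$ gives $t^2\ge p-\frac12\ln2\ge p/2$, which is (17).

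Now put $s=9\sqrt n\,\kappa\sigma\sqrt{10p}$. By (15) and (16), at least nine tenths of the arrays $g\in\Omega$ satisfy $g/s\in\mathcal X_*[\kappa\sigma,\epsilon/\kappa]$. Average Definition 1 over these arrays. It follows that some realization $\mathcal Y$ lies in $\mathcal X[\sigma,\epsilon]$ and is such that $s\mathcal Y$ contains a fraction at least $0.9e^{-n}\ge e^{-2n}$ of $\Omega$.

By (17), every $x\in s\mathcal Y$ has $\|x\|_\vee\le41\kappa\sqrt n$. Hence $x(a,b,d)\le41\kappa n^2$ for all sign vectors $a,b,d$. Proposition 3, applied to $s\mathcal Y$ with $K=41\kappa$, completes the proof. ∎

**Proof of Theorem 2.** Put $\lambda=1$ for $q=2$ and $\lambda=\sqrt n$ for $q=\infty$.

The set $\mathcal R_q[\kappa\varrho]$ contains every $x$ with $\|x\|_\vee\le1/(\kappa\varrho\lambda)$. Every $x\in\mathcal R_q[\varrho]$ satisfies $x(a,b,d)\le n^{3/2}/(\varrho\lambda)$ for all sign vectors, as one sees by taking $\zeta_i=\varrho\lambda a_i/\sqrt n$ for $i\le n$ and $\zeta_i=0$ otherwise.

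Let $s=9\sqrt n\,\kappa\varrho\lambda$. By (15), the set $s\mathcal Y$ contains at least nine tenths of $\Omega$. Its points satisfy $x(a,b,d)\le9\kappa n^2$. Proposition 3 applies with $K=9\kappa$. ∎
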